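# Value-Based Policy Teaching with a Little More Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In value-based policy teaching, an interested party attaches rewards to the states of a Markov Decision Process (MDP), within a budget, to steer an agent toward a policy that she values. The problem is NP-hard by a reduction from KNAPSACK, but KNAPSACK becomes easy once its capacity may be exceeded by one percent. We ask whether the same is true of teaching. For layered deterministic MDPs it is: for every fixed $\epsilon>0$, a polynomial-time algorithm matches the optimal value while spending at most $1+\epsilon$ times the budget. Yet a single random transition, or a single shortcut, makes matching the optimum NP-hard with any constant multiple of the budget. For arbitrary MDPs with nonnegative values, we determine exactly what extra budget buys. With $\beta$ times the budget, a lottery over two incentive functions comes arbitrarily close to a fraction $\beta(1-e^{-1/\beta})$ of the optimum. Any larger fraction is NP-hard to achieve, and without a lottery so is every positive fraction. Both algorithms extend to agents whose rewards are unknown.

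## Introduction

Budgets for incentives are rarely exact. A parent who has set aside twenty dollars for treats can usually find one more, and a shop will tolerate a promotion that runs slightly over cost. Either might accept a small overrun in exchange for a plan that can be computed.

Zhang and Parkes (2008) formalized such situations as *value-based policy teaching*. An agent plans in an MDP, and an interested party adds nonnegative rewards to states, subject to a limit on her expected spending. They proved that maximizing her value is NP-hard and gave a mixed integer program. Their proof encodes KNAPSACK in a layered deterministic MDP, so it depends on the budget being exact. This leaves a natural question: *how much extra budget does an efficient algorithm need to match the optimum?*

If she could pay for actions, she would simply refund what the agent gives up at each decision. A payment on a state is different, because the agent can reach that state by one unintended route and leave it by another. Deterring these deviations takes further payments, which create further temptations. As a result, the cost of a route is not a sum over its steps, even when every move is deterministic.

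We first show that this is a second source of hardness, and that on some MDPs no constant multiple of the budget overcomes it. The same reduction answers a question of Zhang and Parkes about teaching with no budget. We then show that in layered deterministic MDPs, the setting of their reduction, any fixed percentage of extra budget suffices. The key is that nearly optimal payments can be verified while remembering only a constant number of earlier states, which we call landmarks. Finally, for arbitrary MDPs, we find the exact fraction of the optimal value that can be secured efficiently with each multiple of the budget. With no extra budget and one biased coin, this fraction is $1-1/e$.

### Related Work

Zhang, Parkes, and Chen (2009) study the teaching of a prescribed policy. Banihashem et al. (2022) study target sets of policies, with cost measured by a distance between reward functions. The closest algorithmic work is by Ben-Porat et al. (2024), who give approximation schemes with slightly enlarged budgets for trees and for deterministic finite-horizon MDPs. Their bonuses are attached to state-action pairs, and their deterministic algorithm uses the fact that a path then costs exactly what the agent loses by taking it. This fails for payments on states. We know of no earlier approximation guarantee for the model of Zhang and Parkes.

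Paying the agent a share of one's own reward is a *linear contract* (Dütting, Roughgarden, and Talgam-Cohen 2019). For profit maximization against an agent of random type, Guruganesh, Schneider, and Wang (2021) and Castiglioni, Marchesi, and Gatti (2021) prove hardness of approximation. The latter also show that linear contracts are asymptotically as good as any efficiently computable contract. Our Theorem 4 follows their idea of encoding LABEL COVER in types and outcomes, and uses a many-way consistency test in the style of Feige (1998) to obtain exact constants for the budgeted problem.

The distribution in Theorem 3 is adapted from the $1-1/e$ procurement mechanism of Anari, Goel, and Nikzad (2014). Their matching bound comes from private costs, whereas ours is computational and holds when all rewards are known. Bounding distances through landmarks is familiar from shortest-path search (Goldberg and Harrelson 2005). We select ours by a stopping-time argument in the manner of Calderón and Zygmund (1952).

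## Problem Definition

The agent faces a finite MDP $M=\{S,A,R,P,\gamma\}$ with a start state, reward $R:S\to\mathbb R$, and discount factor $\gamma\in(0,1)$. The available actions may depend on the state. The interested party has reward $G:S\to\mathbb R$ and budget $D>0$. All data are rational. For $F:S\to\mathbb R$ and a deterministic stationary policy $\pi$, let $V_F(\pi)$ be the expected discounted sum of $F$ from the start state.

**Definition 1.** An *offer* is a pair $(\Delta,\pi)$ where $\Delta:S\to\mathbb R_{\ge0}$ and $\pi$ is optimal at every state for $R+\Delta$. Its *spending* is $V_\Delta(\pi)$ and its *value* is $V_G(\pi)$. Let $OPT(D)$ be the largest value of an offer with spending at most $D$.

This is the problem of Zhang and Parkes without their additional per-state cap $\Delta_{max}$, which we omit throughout.

**Definition 2.** *Teaching with budget factor $\beta$.* Given $M$, $G$, and $D$, find an offer with value at least $OPT(D)$ and spending at most $\beta D$.

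The *loss* of a policy is $\ell(\pi)=\max_{\pi'}V_R(\pi')-V_R(\pi)$. The *rent* of an offer is $\max_{\pi'}V_{R+\Delta}(\pi')-\max_{\pi'}V_R(\pi')$. Both are nonnegative, and

$$\text{spending}=\text{loss}+\text{rent}.\tag{1}$$

**Definition 3.** An MDP is *layered deterministic* if its states form layers $S_0,\dots,S_T$, where $S_0$ holds only the start state, $S_T$ holds one absorbing state, and for $t<T$ each action in $S_t$ leads with certainty to a state in $S_{t+1}$.

Every deterministic finite-horizon task takes this form when the time is made part of the state. In layered MDPs we quote rewards and payments in *present value*, with discounting already applied.

**Theorem 1.** *The following hold for every fixed $\gamma$.*

*(a) On layered deterministic MDPs, teaching with budget factor $1+\epsilon$ cannot be solved in time polynomial in the input size and $1/\epsilon$ unless P = NP. Nor can it be solved in time $F(\epsilon)$ times a fixed polynomial, for computable $F$, unless FPT = W[1].*

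*(b) For every constant $\beta\ge1$, teaching with budget factor $\beta$ is NP-hard on MDPs that are layered deterministic except for one random transition. The same holds if the exception is one deterministic transition that skips layers.*

*(c) With no budget, maximizing value minus spending is NP-hard on layered deterministic MDPs.*

*Proof.* We reduce from $k$-CLIQUE, which is NP-hard and W[1]-hard (Downey and Fellows 1995). Place hubs $h_0,\dots,h_k$ in layers $0,2,\dots,2k$. To get from $h_{i-1}$ to $h_i$, the agent passes through either an idle state or a *vertex state* $(i,v)$, one for each vertex $v$. Vertex states have $R=-1$ and $G=2$.

For all $i<j$ and all equal or nonadjacent $v,w$, add a *bypass*. This is a chain of new states from $(i,v)$ to $(j,w)$, one in each intervening layer, with total $R=1/2$ and total $G=-1$. All other rewards are zero.

A path with $n\ge1$ vertex states uses at most $n-1$ bypasses, so its reward to the agent is at most $-1$. Hence $\max V_R=0$. Call a path *full* if it has $k$ vertex states and no bypass. Full paths have value $2k$ and loss $k$. Every other path has smaller value.

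Suppose $v_1,\dots,v_k$ is a clique, and pay 1 at each $(i,v_i)$. Every bypass has an unpaid end, and on any path a vertex state is an end of at most two bypasses. So no path earns the agent more than 0, which is what the clique's full path earns. This gives an offer with value $2k$, spending $k$, and rent 0.

Suppose there is no clique, and an offer induces a full path. It pays at least 1 at each vertex state of that path, or the agent would use the idle state instead. Two of these states are joined by a bypass, and the agent earns at least $1/2$ by taking it. So the rent is at least $1/2$, and the spending is at least $k+1/2$.

Part (a) follows with $D=k$ and $\epsilon=1/(3k)$. For (c), value minus spending equals $V_{G+R}(\pi)$ minus rent. Now $V_{G+R}$ is $k$ on full paths and at most $k-1/2$ on all others. The optimum is therefore $k$ if there is a clique and at most $k-1/2$ otherwise.

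For (b), fix a small $p<1/(2\beta k)$. We add a new start from which the agent can reach $h_0$ with weight either $p$ or 1, using states with zero rewards. There are two ways to do this.

- A random first move leads with probability $p$ to a state that must proceed to $h_0$. Otherwise it leads to a state that chooses between $h_0$ and a separate chain to $h_k$.
- The start chooses between a chain of $L$ states leading to $h_0$ and a direct transition to $h_0$. Here $p=\gamma^L$, and present values refer to the direct route.

Let $D=pk$. If there is a clique, the payments above leave the agent indifferent between the two weights, so $OPT(D)\ge2pk$. If there is none, consider an offer with value at least $2pk$. If it reaches $h_0$ with weight $p$, it follows a full path from there. Its rent is then at least $1/2$, because the agent could have reached $h_0$ with weight 1. If it reaches $h_0$ with weight 1, it visits a vertex state and has loss at least 1. In both cases (1) gives spending at least $1/2>\beta D$. □

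Part (c) answers the question in footnote 4 of Zhang and Parkes (2008), and does so without random transitions.

## Landmark Formulation

In this section the MDP is layered deterministic. Let $V(s)$ be the agent's optimal present value from $s$ without incentives. Give the edge from $s$ to $s'$ the *length*

$$c(s,s')=\max_{s''\text{ a successor of }s}V(s'')-V(s')\ \ge 0.$$

By telescoping, the length of a path from $S_0$ to $S_T$ equals its loss. Let $d$ denote shortest-path distance.

Fix a path $s_0,\dots,s_T$ with payments $x_1,\dots,x_{T-1}\ge0$ on its interior states. Write $x(i,j)=\sum_{i<t<j}x_t$. Let $C_t$ be the length of the path up to $s_t$, and define

$$f(i,j)=C_j-C_i-d(s_i,s_j).$$

This is the most that the agent can save by a detour from $s_i$ to $s_j$.

**Lemma 1.** *If an offer induces the path, its payments on the path satisfy*

$$x(i,j)\ge f(i,j)\qquad\forall\, i<j.\tag{2}$$

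*Conversely, if $x$ satisfies (2), then paying $x$ on the path and nothing elsewhere makes the path optimal.*

*Proof.* A shortest route from $s_i$ to $s_j$ saves $f(i,j)$ and forfeits at most $x(i,j)$, so (2) is necessary. Conversely, split any other path at the states it shares with ours. Between consecutive shared states $s_i$ and $s_j$, it forfeits $x(i,j)$ and saves at most $f(i,j)$. □

Paying the length of each edge at both of its ends satisfies (2), so a path costs at most twice its loss. This is tight. Take a path $s_0,s_1,s_2,s_3$ with zero rewards, and add detours $s_0\to a\to s_2$ and $s_1\to b\to s_3$ with $R(a)=R(b)=1$. The loss is 1, but both $s_1$ and $s_2$ must be paid 1. To get below budget factor 2, we must therefore account for rent while choosing the path.

The obstacle is that (2) couples every pair of states on the path. By the triangle inequality, $f$ is superadditive:

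$$f(a,i)+f(i,j)\le f(a,j)\qquad\forall\, a\le i\le j.\tag{3}$$

Also $f\ge0$ and $f(i,i+1)=0$. Define $f_a(i,j)=f(a,j)-f(a,i)$. This is additive over adjacent intervals and is at least $f(i,j)$. One remembered state $s_a$ can thus vouch for many departure points at once.

**Definition 4.** A *landmark system* is a set of indices $a$, each with an expiry $e(a)$, that includes 0 with $e(0)=T$. Landmark $a$ is *live* at time $j$ if $a<j\le e(a)$. The *width* is the largest number of landmarks live at one time. At time $j$, the live landmarks cut $\{0,\dots,j-1\}$ into *runs*, each starting at a live landmark. The system *certifies* $x$ if, for every $j$ and every run $Z$ at time $j$, some live $a\le\min Z$ satisfies

$$x(i,j)\ge f_a(i,j)\qquad\forall\, i\in Z.\tag{4}$$

Certified payments satisfy (2), and they remain certified when increased. The next lemma shows that constant width is almost free, however long the path is.

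**Lemma 2.** *Let the edge lengths be any nonnegative numbers, and let $1/\delta$ be a positive integer. If $x$ satisfies (2) and has total $X$, then some $x'$ with total at most $(1+7\delta)X$ is certified by a system of width $O(\delta^{-4})$.*

*Proof.* We regard an interval $[i,j]$ as a set of consecutive edges, and call $x(i,j)$ its *mass*.

*Blocks.* We define blocks in generations $0,\dots,r$, where $r=\delta^{-2}$. Generation 0 consists of $[0,T]$. Given a block $[p,q]$ of generation less than $r$, call $[i,j]\subseteq[p,q]$ *bad* if

$$j\ge i+2\quad\text{and}\quad f_p(i,j)>(1+\delta)\,x(i,j).$$

Choose a smallest family $I_1,I_2,\dots$ of bad intervals that covers all bad intervals, ordered from left to right. Cut their union at all of their endpoints. The resulting intervals are the *children* of the block, and belong to the next generation.

By minimality, no $I_m$ contains another, and $I_m$ shares edges only with $I_{m-1}$ and $I_{m+1}$. So each $I_m$ consists of at most three children. A bad interval cannot share edges with both $I_m$ and $I_{m'}$ for $m'\ge m+3$, since it could then replace all the members between them. Hence *each bad interval lies within at most nine consecutive children*.

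*Total mass.* The odd-numbered $I_m$ are edge-disjoint, as are the even-numbered ones. Let $\mathcal I$ be whichever of these two families has more mass. It has at least half the total mass of the children.

By (3), (2), and badness, the children inside a member $I$ of $\mathcal I$ have total $f$ at most

$$f(I)\le x(I)\le f_p(I)-\delta\,x(I).$$

Every other child $J$ is edge-disjoint from $\mathcal I$ and has $f(J)\le f_p(J)$. Since $f_p$ is additive and nonnegative, with total $f(p,q)$ on the block,

$$\sum_{\text{children }J}f(J)\ \le\ f(p,q)-\frac\delta2\sum_{\text{children }J}x(J).$$

Let $M_n$ be the total mass of generation $n$. Summing over blocks and telescoping gives

$$M_1+\dots+M_r\le 2f(0,T)/\delta\le 2X/\delta.\tag{5}$$

The $M_n$ are nonincreasing, so $M_r\le2\delta X$.

*Landmarks.* We create three kinds. An index chosen more than once keeps its latest expiry.

1. Every $a<T$ is a landmark with expiry $a+1$.
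2. For each block $[p,q]$, the index $p$ is a landmark with expiry $q$.
3. In each child $[u,v]$ of $[p,q]$, we *mark* $u$, $v$, and at most $\delta^{-2}$ interior indices, so that the mass between consecutive marks is at most $\delta^2x(u,v)$. A greedy scan finds such marks. They are landmarks that expire at the right end of the eighth subsequent child of $[p,q]$, or at $q$ if there is no such child.

Call a child $[u,v]$ *active* at time $j$ if $u<j$ and $j$ is at most the expiry assigned in rule 3. At most nine children of a block are active at once. In each generation at most one block has $p<j\le q$, and only that block can have active children. The width is therefore $O(r\delta^{-2})=O(\delta^{-4})$.

*Payments.* Start from $(1+\delta)x$. For each block $[u,v]$ of generation at least 1 with $v<T$, add $\delta^2x(u,v)$ at $v$. By (5), this adds at most $2\delta X$.

For each block $[p,q]$ of generation $r$, add $f_p(t-1,t+1)$ at each $t$ with $p<t<q$. This adds at most $2f(p,q)\le2x(p,q)$ per block, and so at most $4\delta X$ in all. The result $x'$ has total at most $(1+7\delta)X$.

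*Certification.* By rule 1, $\{j-1\}$ is a run at time $j$, and it satisfies (4) with $a=j-1$. Every other run contains only indices $i\le j-2$. We prove the following by downward induction on the generation: if $[p,q]$ is a block and $p<j\le q$, then every such run $Z\subseteq\{p,\dots,j-2\}$ satisfies (4) for $x'$. The case $[0,T]$ is the lemma.

In generation $r$, take $a=p$. Then

$$x'(i,j)\ge\sum_{i<t<j}f_p(t-1,t+1)\ge f_p(i,j).$$

In an earlier generation, first suppose that $Z$ meets $\{u,\dots,v-1\}$ for an active child $[u,v]$. Since $u$ is live, $\min Z\ge u$. If $j\le v$, the induction hypothesis applies. If $j>v$, all marks of the child are live, so all $i\in Z$ have the same last mark $a\le i$, and $i<v<j$. Using (2) and the payment added at $v$,

$$f_a(i,j)\le f(a,j)\le x(a,j)\le\delta^2x(u,v)+x(i,j)\le x'(i,j).$$

Now suppose that $Z$ meets no such set. Then no $[i,j]$ with $i\in Z$ is bad. Indeed, a bad interval lies within nine consecutive children, so the child holding its first edge would be active. Hence $f_p(i,j)\le(1+\delta)x(i,j)\le x'(i,j)$, and $a=p$ works. □

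**Theorem 2.** *For every $\epsilon\in(0,1)$, teaching with budget factor $1+\epsilon$ can be solved on layered deterministic MDPs in time $(|S|/\epsilon)^{O(\epsilon^{-8})}$ times a polynomial in the input size. The path taught is the agent's unique optimal path.*

*Proof.* Let $B=(1+\epsilon)D$, $\delta=1/\lceil28/\epsilon\rceil$, and $\eta=\delta D/T$.

*Rounding.* Replace each length $c$ by a nonnegative multiple of $\eta$ within $\eta$ of $\min(c,B)$. For a path whose truncated length is below $B$, truncation does not change $f$, since neither the path nor a shortest route between two of its states uses a truncated edge. Rounding changes $f(i,j)$ by at most $2\eta(j-i)$, which is at most $4\eta(j-i-1)$ when $j\ge i+2$. On such a path, adding $4\eta$ to every interior payment therefore carries (2) from the true lengths to the rounded ones, or back.

An optimal offer has length at most $D$ by (1). Convert its payments to the rounded lengths, apply Lemma 2, and round each payment up to a multiple of $\eta$. Its path now has rounded length at most $(1+\delta)D$, and has payments certified with width $w=O(\delta^{-4})$ and total at most

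$$(1+7\delta)(1+4\delta)D+\delta D\le(1+13\delta)D.$$

We will find the most valuable path with these properties.

*Dynamic program.* Use the rounded lengths, and let $X_t=x_1+\dots+x_t$. Condition (4) rearranges to

$$X_{j-1}-C_j+d(s_a,s_j)\ \ge\ m(a,Z):=\max_{i\in Z}\big(X_i-C_i+d(s_a,s_i)\big).\tag{6}$$

Just before choosing $s_j$, we keep a record consisting of:

- the state $s_{j-1}$ and the totals $X_{j-1}$ and $C_{j-1}$;
- the states $s_a$ of the at most $w$ landmarks live at time $j$;
- the number $m(a,Z)$ for each run $Z$ and each live $a\le\min Z$.

A transition chooses $s_j$ and checks that every run satisfies (6) for some $a$. It then chooses $x_j$, and either makes $j$ a landmark or appends it to the last run. Finally it chooses which landmarks expire, and merges each of their runs into the preceding run by taking maxima. All of this can be computed from the record. We discard records that exceed the bound on length, payment, or width.

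Each stored number is a multiple of $\eta$ of size $O(D)$, so there are at most $(|S|+1)^{w+1}(T/\delta)^{O(w^2)}$ records. They form an acyclic graph. A longest-path computation with weights $G$ finds the most valuable certified path, whose value is at least $OPT(D)$.

*Output.* This path has truncated length at most $(1+2\delta)D<B$. Add $4\eta$ to each interior payment to restore (2) for the true lengths, and a further $\eta$ to make every other path strictly worse. The spending is at most $(1+18\delta)D\le B$. □

## Lotteries over Incentives

For arbitrary MDPs, Theorem 1(b) forces us to settle for a fraction of the optimum. To make fractions meaningful, we assume $G\ge0$ in this section. The budget already constrains only an expectation, so it is natural to let the interested party randomize.

**Definition 5.** A *lottery* is a finite distribution over offers, with the draw revealed before the agent plans. Its spending and value are expectations over the draw.

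Let $B=\beta D$ and $\rho(\beta)=\beta(1-e^{-1/\beta})$. For example, $\rho(1)\approx0.63$, $\rho(2)\approx0.79$, and $\rho(10)\approx0.95$.

We call the incentive $\Delta=\alpha G$ the *share* $\alpha$. Let $g(\alpha)$ be the value of the agent's response to it, under any fixed rule for ties. The share spends $\alpha g(\alpha)$. We may assume that $\bar v=\max_\pi V_G(\pi)$ is positive.

**Algorithm 1** Reward-sharing lottery

1. Set $\bar\alpha=B/\bar v$.
2. While $2\bar\alpha\,g(2\bar\alpha)\le B$, double $\bar\alpha$.
3. Set $N=\lceil1/\epsilon\rceil+1$ and $\lambda=\bar\alpha/N$. Evaluate $g$ at $\lambda,2\lambda,\dots,8N\lambda$.
4. Return the most valuable distribution on these shares with spending at most $B$.

**Theorem 3.** *For every MDP, $\beta>0$, and $\epsilon\in(0,1)$, Algorithm 1 runs in time polynomial in the input size and $1/\epsilon$. It returns a lottery over at most two shares with spending at most $\beta D$ and value at least $(1-\epsilon)\rho(\beta)\,OPT(D)$.*

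*Proof.* Let $U(\alpha)=\max_\pi\big(\alpha V_G(\pi)-\ell(\pi)\big)$. This function is convex, $U(0)=0$, and $g(\alpha)$ is a subgradient at $\alpha$. So $g$ is nondecreasing. An optimal offer has loss at most $D$, which gives

$$\int_0^\alpha g=U(\alpha)\ge\alpha\,OPT(D)-D.\tag{7}$$

Let $\bar\ell=\max_\pi\ell(\pi)$. Since $\alpha g(\alpha)\ge U(\alpha)\ge\alpha\bar v-\bar\ell$, step 2 stops after $O(\log(2+\bar\ell/B))$ doublings. At that point $\bar\alpha g(\bar\alpha)\le B<2\bar\alpha g(2\bar\alpha)$. Each evaluation of $g$ solves one MDP. Step 4 is a linear program with two constraints besides nonnegativity, so it has an optimum supported on at most two shares. It remains to exhibit one good feasible distribution.

Let $b=1/(1-e^{-1/\beta})$, and let $\xi$ have density $\beta/(b-y)$ for $y\in[0,1]$. For a scale $r\in[\lambda,8\bar\alpha]$, let $\alpha$ be $r\xi$ rounded up to a multiple of $\lambda$. The expected spending is continuous in $r$, and at $r=\lambda$ it is at most $B$.

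At $r=8\bar\alpha$ it exceeds $B$. This is because the density is increasing, so with probability at least $1/2$ we have $\alpha\ge4\bar\alpha$ and $\alpha g(\alpha)>2B$. Choose $r$ so that the spending is exactly $B$. Every share below $\bar\alpha$ spends less than $B$, so $r+\lambda\ge\bar\alpha$, and hence $\lambda/r\le\epsilon$.

Let $v=\mathbb E[g(\alpha)]$. Since $r\xi\le\alpha\le r\xi+\lambda$,

$$bv-\frac Br=\mathbb E\Big[\Big(b-\frac\alpha r\Big)g(\alpha)\Big]\ge\mathbb E\big[(b-\xi)g(r\xi)\big]-\epsilon v=\frac{\beta U(r)}r-\epsilon v.$$

By (7), $\beta U(r)/r\ge\beta\,OPT(D)-B/r$. Therefore $v\ge\beta\,OPT(D)/(b+\epsilon)\ge(1-\epsilon)\rho(\beta)\,OPT(D)$. □

Inequality (7) uses only the loss of the benchmark. The same guarantee therefore holds against the best lottery with spending $D$.

### Matching Hardness

We use the following form of the PCP and parallel repetition theorems (Arora et al. 1998; Raz 1998). A LABEL COVER instance is a bipartite graph $(Y,W,E)$ with a map $p_e:\Sigma\to\Sigma$ for each edge. A labeling $L$ satisfies $e=(u,w)$ if $p_e(L(u))=L(w)$. For every $\zeta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish *yes* instances, where some labeling satisfies all edges, from *no* instances, where none satisfies more than a $\zeta$ fraction.

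**Theorem 4.** *For all fixed $\gamma$, $\beta>0$, and $\epsilon>0$, it is NP-hard to find either of the following with spending at most $\beta D$, even given a promise that one exists:*

*(a) a lottery with value at least $(\rho(\beta)+\epsilon)\,OPT(D)$, provided $\beta\ge1$ and $\rho(\beta)+\epsilon\le1$;*

*(b) a single offer with value at least $\epsilon\,OPT(D)$, provided $\beta\ge1$ and $\epsilon\le1$.*

*Proof.* Both parts use one construction. Fix a rational $\delta\in(0,1/2]$, and let $k=\lceil2/\delta\rceil$ and $\zeta=\delta^k/k^2$. Fix rational *levels* $0\le g_0<\dots<g_m\le1/2$ and *prices* $0=\alpha_0<\alpha_1<\dots<\alpha_m\le1$. Let

$$\ell_i=\sum_{n=1}^i\alpha_n(g_n-g_{n-1}).$$

*Construction.* The start state leads to a random *type* $u\in Y$, drawn in proportion to its degree. There the agent acts once and enters an absorbing state. We again use present values. The absorbing states are:

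- a *goal* $(u,\sigma)$ for each $u\in Y$ and $\sigma\in\Sigma$, and one blank goal, all with $G=1$;
- a state `rest` with $R=2$;
- a state `fail`.

All other rewards are zero. An action of level $i$ reaches a goal with probability $g_i$, reaches `rest` with probability $(1-\ell_i)/2$, and otherwise reaches `fail`. Its reward to the agent is thus $1-\ell_i$.

A *clash* is a list of $k$ edges $e_n=(u_n,w)$ at a common $w$, with labels $\sigma_n$ whose images $p_{e_n}(\sigma_n)$ are pairwise distinct. A *pattern* is either the blank goal or the distribution of $(u_n,\sigma_n)$ for a uniformly random position $n$ in a clash. Every type has one action for each level and each pattern, with the pattern determining which goal is reached. Type $u$ also has, for each $\sigma$, an action of level $m$ whose goal is $(u,\sigma)$. Since $k$ is constant, the MDP has polynomial size. Let $D=(1+\delta)\ell_m$.

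*Yes instances.* Pay $D/g_m$ at each goal $(u,L(u))$ of a satisfying labeling. At most one position of a clash is paid, since all paid positions have image $L(w)$. The action aimed at $(u,L(u))$ earns $1+\delta\ell_m$, while every other action earns at most $1+D/k<1+\delta\ell_m$. This offer spends $D$, so $OPT(D)\ge g_m$.

*No instances.* Fix an offer, and let $\phi$ be the largest expected payment of a pattern. Let $L(u)$ maximize $\Delta(u,\sigma)$ over $\sigma$. Call $u$ *exceptional* if $\Delta(u,L(u))>\phi$, and *ordinary* otherwise.

We claim that exceptional types have probability less than $\delta$. Suppose not. Draw $w$ in proportion to its degree, and then $k$ independent uniform edges $e_n=(u_n,w)$. By Jensen's inequality, all the $u_n$ are exceptional with probability at least $\delta^k$. Let $q_w(\sigma)$ be the fraction of edges $e=(u,w)$ with $p_e(L(u))=\sigma$. Two given positions have equal images with probability

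$$\mathbb E_w\sum_\sigma q_w(\sigma)^2\le\mathbb E_w\max_\sigma q_w(\sigma)\le\zeta.$$

The last step holds because the middle expression is the fraction of edges satisfied when each $w$ takes its most frequent image. Since $\binom k2\zeta<\delta^k$, some clash consists entirely of goals paid more than $\phi$. This contradicts the definition of $\phi$ and proves the claim.

An ordinary type choosing level $i\ge1$ receives exactly $\phi$ in expectation on reaching a goal, since the best pattern is available and nothing pays more. Comparing its action with level $i-1$ under the best pattern, and dividing by $g_i-g_{i-1}$, gives

$$\phi\ \ge\ \alpha_i+\Big(1-\frac{\alpha_i}2\Big)\Delta(\texttt{fail})+\frac{\alpha_i}2\,\Delta(\texttt{rest})\ \ge\ \alpha_i.\tag{8}$$

So an ordinary type at level $i$ is paid at least $\alpha_ig_i$.

*Part (a).* For a rational $c\in(0,1)$, take $g_i=\frac12\big(c+i(1-c)/m\big)$ and $\alpha_i=1-g_0/g_i$. Then $g_i-\alpha_ig_i=g_0$ at every level. In a no instance, every offer has value minus spending at most $g_0+\delta$. Every lottery within the enlarged budget thus has value at most $g_0+\delta+\beta D$.

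As $m\to\infty$ and $\delta\to0$, the ratio of this bound to $g_m=1/2$ tends to

$$c+\beta\int_c^1\Big(1-\frac cy\Big)dy=c+\beta(1-c+c\ln c).$$

At $c=e^{-1/\beta}$ this equals $\rho(\beta)$. We can therefore fix $c$, $m$, and $\delta$ so that the bound is below $(\rho(\beta)+\epsilon)g_m$. In a yes instance the promise holds, and the required lottery has value at least this threshold. Finding it distinguishes the two cases.

*Part (b).* Take $m=1$, $g_0=0$, $g_1<1/(8\beta)$, $\alpha_1=1$, and $\delta<\epsilon$. Then $\beta D<1/4$. Give the start a second action, leading to a new state with one action for each pattern. These actions reach a goal with probability $1/2$, `rest` with probability $3/8$, and `fail` otherwise, so they have loss $1/4$.

Under the payments for a yes instance, they earn at most $3/4+1/k\le1$. The agent ignores them, and $OPT(D)\ge g_1$ still holds.

In a no instance, an offer with spending below $1/4$ cannot use the new actions, by (1). Its rent is at least $\phi/2-1/4$, so (1) also gives $\phi<1$. By (8), every ordinary type chooses level 0. The value is then at most $\delta g_1<\epsilon g_1$. □

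## Elicitation with Unknown Rewards

Suppose now that $R$ is unknown. As in Zhang and Parkes (2008), in each round the interested party posts an incentive and observes the agent's policy. We assume that the agent responds to the same incentive in the same way each time.

**Theorem 5.** *Without knowledge of $R$, the guarantee of Theorem 2 can be met after $O(|S||A|\log(2T/\epsilon))$ rounds, none of which spends more than $(1+\epsilon)D$. The guarantee of Theorem 3 can be met after $O\big(1/\epsilon+\log(2+\bar\ell/(\beta D))\big)$ rounds.*

*Proof.* The algorithm of Theorem 2 uses $R$ only through $\min(c(s,s'),B)$, to accuracy $\eta$, where $B=(1+\epsilon)D$. Post a payment $z\in[0,B]$ on $s'$ alone. The other successors of $s$ lie in the same layer, so their values are unchanged. The agent therefore moves from $s$ to $s'$ if $z>c(s,s')$, and does not if $z<c(s,s')$. Binary search on each edge gives the required accuracy. A path visits $s'$ at most once, so each round spends at most $B$.

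Algorithm 1 uses $R$ only through evaluations of $g$, and each evaluation takes one round. □

The rounds used by Algorithm 1 may overspend, although the lottery it returns does not.

## Discussion: Limits of the Guarantees

These results leave several directions open.

- **Faster schemes.** Theorem 1(a) indicates that the exponent in Theorem 2 must grow as $\epsilon$ shrinks. Our exponent is too large for practical use, and we do not know the smallest width for which Lemma 2 holds.
- **Per-state caps.** Both algorithms may place a large payment on one state. We do not claim their guarantees under a binding cap $\Delta_{max}$.
- **Stationary incentives on grids.** Theorem 2 covers deterministic navigation when payments may depend on the time. Theorem 1(b) rules out a general extension to time-independent payments, but reversible grids may have more structure.

## Conclusions

We asked whether value-based policy teaching, like KNAPSACK, becomes easy with a little more budget. In layered deterministic MDPs it does, because a constant number of landmarks can certify nearly optimal payments. One random transition or one shortcut changes the answer, and then no constant multiple of the budget is enough unless P = NP. In arbitrary MDPs with $\beta\ge1$ times the budget, the approximation threshold for lotteries is exactly $\beta(1-e^{-1/\beta})$. The interested party can approach it by randomizing between two shares of her own reward, without knowing the agent's rewards in advance.
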